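\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\NNC}{\mathrm{NNC}}
\newcommand{\DOF}{\mathrm{DOF}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Capacity Gap of Layered Gaussian Relay Networks\\ with Unit-Magnitude Gains Can Be Quadratic in the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source with $K$ antennas communicates with a destination with $K$ antennas over $D$ hops, through layers of $K$ single-antenna relays. Consecutive layers are fully connected by fixed gains of unit magnitude and arbitrary phase. Kolte, \"Ozg\"ur and El Gamal showed that noisy network coding comes within $2K^2\log D+K\log K+K$ nats of the cutset bound on every such network.

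We study how far this guarantee can be improved in the worst case over the phases and the SNR. The factor $K^2$ cannot be removed by any scheme. As $K\to\infty$, we construct networks whose capacity is at least $(\frac1{80}-o(1))K\min\{D-1,K/4\}$ nats below the cutset bound. The dependence on $D$ can be removed: a different scheme has gap $2K^2\log K+O(K^2)$ at every depth. For large $K$, the worst-case gap is thus determined within a constant factor when $D=O(K)$, and within a factor $O(\log K)$ for all $D$. For noisy network coding with Gaussian quantization noise, both $K^2$ and $\log D$ are necessary. Even when each relay's quantization level is optimized, its worst-case gap for $D\ge K$ is $(\frac5{16}+o(1))K^2\log(D/K)+O(K^2)$ as $K\to\infty$.
\end{abstract}

\begin{IEEEkeywords}
Layered Networks, Cutset Bound, Converse, Noisy Network Coding, Noise Accumulation
\end{IEEEkeywords}

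\section{Introduction}

Suppose that a source reaches a destination in $D$ hops, through layers of $K$ relays, and that every relay hears all transmitters of the previous layer with the same strength. The network is then described by one SNR and the phases of its links. General results on compress-and-forward relaying \cite{ADT11,LKEC11} place its capacity within $O(KD)$ of the cutset bound. Kolte, \"Ozg\"ur and El Gamal \cite[Theorem 3]{KOE15} showed that coarser quantization gives the gap
\begin{equation}\label{eq:koe}
2K^2\log D+K\log K+K,
\end{equation}
whatever the phases and the SNR.

The factor $K^2$ in \eqref{eq:koe} looks like a weakness of the analysis. For the same topology with fast Rayleigh fading, the gap obtained in \cite{KOE15} is only $K\log D+K$. The network carries at most $K$ streams at high SNR, and the factor $K^2$ arises from bounding the degrees of freedom (DOF) of a cut by its number of transmitters. One might therefore hope for a gap that is nearly linear in $K$.

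Existing lower bounds do not rule this out. Wu and \"Ozg\"ur \cite{WO18} proved that the cutset bound is loose for a Gaussian channel with one relay. Together with the tensorization argument of Courtade and \"Ozg\"ur \cite{CO15}, this gives networks whose gap is linear in the number of nodes. Wydaeghe \cite{W26} recently showed that, for unrestricted gains, a linear error is unavoidable for any computable estimate of capacity. These constructions choose which links are present and how strong they are. In the present class no link can be removed or weakened, and we know of no earlier lower bound for it.

The main result of this paper is that the factor $K^2$ is necessary for every coding scheme. Our construction begins with a network in which most gains equal $1$, and whose minimum cut runs diagonally across $\Theta(K)$ hops with rank one in each. We then rotate some phases by angles of order $1/\sqrt{\mathrm{SNR}}$. Each rotation acts as an additional link near the noise level. In this way we place $\Theta(K^2)$ single-relay channels across the cut, and we prove that they lose a constant each. The same construction shows that, for large $K$, the classical gap $O(KD)$ has the optimal order whenever $D\le K$.

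The factor $\log D$ behaves differently. We give a scheme with gap $O(K^2\log K)$ for all depths, phases and SNRs. A gap independent of depth, of order $K^3$, was obtained for Rayleigh fading by Niesen, Nazer and Whiting \cite{NNW13}. Their scheme matches different fading realizations, so it does not apply to fixed gains.

Finally, we ask how well the scheme of \cite{KOE15} can do when every relay may choose its own quantization level. We show that, to leading order in $K$, the coefficient $2K^2$ of $\log D$ can be lowered to $\frac5{16}K^2$ and no further.

Several of our tools are borrowed. The single-relay estimate is a version of the inequality of \cite{WO18}; see also \cite{LO20}. We prove it with Talagrand's inequality, which was applied to the relay channel in \cite{BWO20}, and with a regularity argument in the spirit of \cite{PW16}. Our scheme uses a variant of the discrete superposition model of Anand and Kumar \cite{AK11}, whose method of lifting codes to the Gaussian network has a loss that grows with the number of nodes. We avoid that growth by adding linear hashes over the air, an idea from \cite{KM79,NG07}.

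Section~\ref{sec:model} gives the model and background, and Section~\ref{sec:main} states the results. Section~\ref{sec:single} isolates the loss caused by a single relay. Section~\ref{sec:lines} constructs the networks used in both lower bounds. The three theorems are proved in Sections~\ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}.

\section{Model and Preliminaries}\label{sec:model}

Logarithms are natural, $\jj$ is the imaginary unit, and $\bJ$ is an all-ones matrix of the appropriate size.

\subsection{Static Layered Network}

We use the model of \cite[Section II-C]{KOE15}, with $K,D\ge2$. For $0\le i\le D$, layer $\V_i$ consists of the antennas $(i,1),\dots,(i,K)$. The source owns $\V_0$, the destination owns $\V_D$, and every other antenna is a separate full-duplex, strictly causal relay. In each channel use, hop $i$ acts as
\[
Y_i=\sqrt P\,\bH_iX_{i-1}+Z_i,\qquad 1\le i\le D.
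\]
The entries of the $K\times K$ matrix $\bH_i$ have magnitude one, and they are fixed and known to all nodes. The noises are i.i.d.\ $\CN(0,1)$, and each antenna has expected average power at most $1$. Thus $P$ is the SNR of every link. The capacity is denoted by $C$.

A cut is a set $\Omega$ of antennas that contains $\V_0$ and is disjoint from $\V_D$. Put $a_i=|\Omega\cap\V_i|$ and $b_i=K-a_i$. Let $\bH_i^\Omega$ be the $b_i\times a_{i-1}$ submatrix of gains from $\Omega$ to $\Omega^c$, with the same notation for other matrices. We say that $\Omega$ \emph{crosses} hop $i$ if this submatrix is nonempty, and we write $\ell(\Omega)$ for the number of crossed hops. Define
\[
\Psi(A)=\log\det(I+AA^\dagger),\qquad
C_\rho(\Omega)=\sum_i\Psi(\sqrt\rho\,\bH_i^\Omega),\qquad
\DOF(\Omega)=\sum_i\rank\bH_i^\Omega .
\]

\subsection{Background}

By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
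e^{\Psi(A)}=\sum_{A'}|\det A'|^2,
\end{equation}
where $A'$ ranges over the square submatrices of $A$ and the empty one contributes $1$. Together with Hadamard's inequality, this shows that every crossed hop satisfies
\begin{equation}\label{eq:hop}
\log\rho\le\Psi(\sqrt\rho\,\bH_i^\Omega)\le\min\{a_{i-1},b_i\}\log(1+K\rho).
\end{equation}

The cutset bound states that $C\le\Cb$, where
\[
\Cb=\sup\min_\Omega I(X_\Omega;Y_{\Omega^c}|X_{\Omega^c})
\]
and the supremum is over joint input distributions that meet the power constraints. For every cut $\Omega$,
\begin{equation}\label{eq:cutset}
\min_{\Omega'}C_P(\Omega')\le\Cb\le C_P(\Omega)+\ell(\Omega)K\log2 .
\end{equation}
The first inequality uses i.i.d.\ Gaussian inputs. For the second, a crossed hop with $A=\sqrt P\,\bH_i^\Omega$ and input covariance $\Sigma$ contributes at most $\log\det(I+A\Sigma A^\dagger)$, and
\[
\det(I+A\Sigma A^\dagger)\le\det\big(I+A(I+\Sigma)A^\dagger\big)
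=\det(I+\Sigma)\det\big((I+\Sigma)^{-1}+A^\dagger A\big)\le2^Ke^{\Psi(A)}.
\]
Taking $\Omega=\V_0$ gives
\begin{equation}\label{eq:trivial}
\Cb\le K\log(2+2KP).
\end{equation}

In noisy network coding with Gaussian quantization noise, the nodes use independent inputs. Relay $v$ uses $\hat Y_v=Y_v+\hat Z_v$, where $\hat Z_v\sim\CN(0,Q_v)$ is independent of everything else and $0<Q_v\le\infty$. At the destination $\hat Y_v=Y_v$. By \cite{LKEC11}, the capacity is at least
\begin{equation}\label{eq:nnc}
\min_\Omega\Big[I(X_\Omega;\hat Y_{\Omega^c}|X_{\Omega^c})-\sum_{v\in\Omega\setminus\V_0}\log\big(1+1/Q_v\big)\Big].
\end{equation}
Let $R_\NNC\ge0$ be the supremum of \eqref{eq:nnc} over all levels $(Q_v)$ and all such input distributions that meet the power constraints.

The argument of \cite{KOE15} takes i.i.d.\ Gaussian inputs and $Q_v=Q$ for all $v$. Let $\rho=P/(1+Q)$, and let $\Omega$ minimize $C_\rho$. Then $R_\NNC\ge C_\rho(\Omega)-KD/Q$ and $C_P(\Omega)\le C_\rho(\Omega)+\DOF(\Omega)\log(1+Q)$. By \eqref{eq:cutset},
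\begin{equation}\label{eq:koegap}
\Cb-R_\NNC\le\DOF(\Omega)\log(1+Q)+\ell(\Omega)K\log2+KD/Q .
\end{equation}
For $Q=1$ the right side is at most $3KD$.

\section{Main Result}\label{sec:main}

We study the worst-case gaps
\[
\Delta(K,D)=\sup\,(\Cb-C),\qquad\Delta_\NNC(K,D)=\sup\,(\Cb-R_\NNC),
\]
where the suprema are over all phases and all $P>0$. We have $0\le\Delta\le\Delta_\NNC$, and \eqref{eq:koe} bounds both. Our main result is the following converse.

\begin{theorem}\label{thm:converse}
For $K\ge6$ and $D\ge2$,
\[
\Delta(K,D)\ge\min\Big\{D-1,\Big\lfloor\frac{K-2}4\Big\rfloor\Big\}\Big(\frac K{80}-8\log K-2\Big).
\]
\end{theorem}

In particular, the gap is at least $(\frac1{320}-o(1))K^2$ for $D\ge K/4+1$. The theorem concerns the order of growth: the bound is positive only when $K$ is several thousand or more, and we have not optimized the constants. The examples use four distinct phases, two of which depend on $P$, and they have very high SNR. High SNR is unavoidable, since by \eqref{eq:trivial} a gap of order $K^2$ requires $P$ to be at least exponential in $K$.

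The next theorem shows that additional depth cannot make the gap much larger.

\begin{theorem}\label{thm:scheme}
For all $K,D\ge2$,
\[
\Delta(K,D)\le K(K+1)\log(50K^2)+3K^2 .
\]
\end{theorem}

For the rate \eqref{eq:nnc}, the gap keeps growing with the depth.

\begin{theorem}\label{thm:nnc}
For $D\ge K\ge2$,
\[
\Big(\frac5{16}K^2-3K\Big)\log\frac DK-2K^2\le\Delta_\NNC(K,D)\le\Big(\frac5{16}K^2+3K\log(2K)\Big)\log\frac DK+4K^2 .
\]
\end{theorem}

By Theorems~\ref{thm:scheme} and \ref{thm:nnc}, for each fixed $K\ge10$ the rate $R_\NNC$ can fall arbitrarily far below the capacity itself. The three theorems and the bound $\Delta\le3KD$ also give the following summary.

\begin{corollary}\label{cor:order}
There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $K$,
\begin{align*}
c_1KD&\le\Delta(K,D)\le c_2KD&&\text{if }2\le D\le K,\\
c_1K^2&\le\Delta(K,D)\le c_2K^2\log\big(2\min\{D/K,K\}\big)&&\text{if }D\ge K .
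\end{align*}
\end{corollary}

\section{Single Relay}\label{sec:single}

We begin with the small network that causes the loss in Theorem~\ref{thm:converse}. A transmitter is heard by a receiver and by a relay, each at SNR $11$. The relay has a separate link to the receiver, at SNR $11/12$. With independent Gaussian inputs, the two cuts have the same value:
\begin{equation}\label{eq:23}
\log(1+2\cdot11)=\log(1+11)+\log\Big(1+\frac{11}{12}\Big)=\log23 .
\end{equation}

To attain this value, the relay would have to fill its link with information that is new to the receiver, and spend none of the link on its own noise. However, a relay output that hardly depends on the relay's noise can almost be reproduced from the receiver's equally good observation. This is the conflict identified in \cite{WO18}. We need a form of it that allows side information and a noisy relay link.

\begin{lemma}\label{lem:relay}
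Let $T\in\mathbb C^N$ have finite second moment, and let $V$ be any random vector. Let $Z,Z',Z''$ be i.i.d.\ $\CN(0,\nu I_N)$ and independent of $(T,V)$, where $0<\nu\le1$. Put
\[
U=T+Z,\qquad U'=T+Z',\qquad W=f(U,V)+Z'',
\]
where $f$ is measurable and $\EE\|f(U,V)\|^2\le\frac{11}{12}N$. Then
\[
I(T;W|U',V)\le N\Big(\log\frac{23}{12\nu}-\frac1{20}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:relay}.
\end{proof}

Since $f$ acts on all $N$ coordinates together, the lemma covers many relays at once, even if they cooperate.

\section{Parallel Lines with Breaks}\label{sec:lines}

We now show how to place many weak links across the minimum cut of a network whose gains all have magnitude one.

\subsection{Construction}

Fix integers $\ell\ge2$, $w\le K$ and $L\ge1$ with $D\ge(2L-1)\ell$. For $k\le w$, the antennas $(0,k),\dots,(D,k)$ form \emph{line} $k$. The other antennas are \emph{spare}. For $1\le t\le L$, \emph{block} $t$ consists of the $\ell$ hops that follow layer $2\ell(t-1)$. Consecutive blocks are therefore separated by $\ell$ hops. Within a block, we number the hops $1,\dots,\ell$ and the layers $0,\dots,\ell$.

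Line $k$ has a \emph{break} in hop $\tau_k\in\{1,\dots,\ell\}$ of every block. Its antennas in layers $0,\dots,\tau_k-1$ of the block are \emph{upstream}, and those in layers $\tau_k,\dots,\ell$ are \emph{downstream}. Let $\beta_i$ be the number of lines with $\tau_k\le i$, so that $\beta_0=0$ and $\beta_\ell=w$. We require
\begin{equation}\label{eq:profile}
\beta_i\ge i+1\quad\text{and}\quad w-\beta_i\ge\ell-i+1,\qquad1\le i\le\ell-1 .
\end{equation}
It follows that $w\ge\ell+2$, and that we can fix a line $k^+$ with $\tau_{k^+}=\ell$ and a line $k^-$ with $\tau_{k^-}=1$.

A link between consecutive antennas of a line is called \emph{strong} unless it is at a break. In the \emph{skeleton} network, the strong links have gain $\jj$ and all other links have gain $1$.

Next we designate some links as \emph{weak}, in the same way in every block, subject to two rules.
\begin{itemize}
\item A weak link starts at an upstream or spare antenna and ends at a downstream or spare antenna. In particular, it has gain $1$ in the skeleton.
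\item No weak link leaves line $k^+$, and none enters line $k^-$.
\end{itemize}
Each weak link is assigned a strength $\gamma>0$ that does not depend on $P$. Its gain is changed to $1+g/\sqrt P$, where $g$ is chosen so that
\[
|g|^2=\gamma\quad\text{and}\quad|1+g/\sqrt P|=1 .
\]
This is possible when $P\ge\gamma/4$. Links of equal strength use the same $g$. Let $\bG_i$ be the matrix of these numbers $g$ in hop $i$, with zeros elsewhere. The resulting network has unit-magnitude gains, and
\begin{equation}\label{eq:decomp}
\sqrt P\,\bH_i=\sqrt P\,\bJ+\sqrt P(\jj-1)\Lambda_i+\bG_i,
\end{equation}
where $\Lambda_i$ is the diagonal $0$--$1$ matrix that marks the strong links.

\subsection{The cutset bound}

Call a cut \emph{regular} in a block if it contains all upstream antennas and no downstream antenna of that block. The spare antennas may lie on either side.

\begin{lemma}\label{lem:cut}
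Let $\Gamma$ be a number independent of $P$. Suppose that $\sum_{i=1}^\ell\Psi(\bG_i^\Omega)\ge\Gamma$ whenever $\Omega$ is regular in a block, where the sum is over the hops of that block. Then, for all sufficiently large $P$,
\[
\Cb\ge\ell\log P+\Gamma .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cutset}, it suffices to bound $C_P(\Omega)$ for each of the finitely many cuts.

First let $\Omega$ be regular in some block. No strong link of that block goes from $\Omega$ to $\Omega^c$, so each of its hops has $\sqrt P\,\bH_i^\Omega=\sqrt P\,\bJ+\bG_i^\Omega$. This matrix contains the column of $k^+$ and the row of $k^-$, and $\bG_i^\Omega$ vanishes on both. In any square submatrix containing this row and column, subtract the row from all other rows. The determinant is then seen to be $\pm\sqrt P$ times the minor of $\bG_i^\Omega$ on the remaining rows and columns. By \eqref{eq:cb},
\[
\Psi(\sqrt P\,\bH_i^\Omega)\ge\log P+\Psi(\bG_i^\Omega).
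\]
Summing over the block gives the required bound.

Now let $\Omega$ be regular in no block, and let $r$ be its DOF in the skeleton. We claim that $r\ge\ell+1$. This suffices, because the gains tend to those of the skeleton as $P\to\infty$, and so \eqref{eq:cb} gives $C_P(\Omega)\ge(\ell+1)\log P-O(1)$.

Let $s_i$ be the number of strong links from $\Omega$ to $\Omega^c$ in hop $i$ of the whole network. In the skeleton, their endpoints span the $s_i\times s_i$ matrix $\bJ+(\jj-1)I$, which is nonsingular. Hence hop $i$ contributes at least $s_i$ to $r$. Let $F$ be the set of lines that contain no such link in any hop. Then $\sum_is_i\ge w-|F|$. If $F$ is empty, the claim follows from $w\ge\ell+2$.

Otherwise, let $y$ be the first layer in which all lines of $F$ are in $\Omega^c$. Let $x$ be the last layer before $y$ in which they are all in $\Omega$. For $x<i\le y$, some line of $F$ is in $\Omega$ at layer $i-1$, and some line of $F$ is in $\Omega^c$ at layer $i$. These two antennas border the above matrix with a column and a row of ones. The bordered matrix has determinant $\pm(\jj-1)^{s_i}$, so hop $i$ contributes at least $s_i+1$. Therefore
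\begin{equation}\label{eq:rank}
r\ge(y-x)+w-|F| .
\end{equation}

We may assume that $y-x\le\ell$. Every line of $F$ has a break in one of the hops $x+1,\dots,y$. These hops therefore meet exactly one block, say in the hops numbered $i_0+1,\dots,i_1$ within it. Thus $|F|\le\beta_{i_1}-\beta_{i_0}$, and
\[
r\ge(i_1-i_0)+\beta_{i_0}+(w-\beta_{i_1}).
\]
By \eqref{eq:profile}, this is at least $\ell+1$ unless $i_0=0$ and $i_1=\ell$. In that case the hops $x+1,\dots,y$ are exactly the block, and \eqref{eq:rank} gives $r\ge\ell+1$ unless $|F|=w$. But then every line enters the block in $\Omega$, leaves it in $\Omega^c$, and can pass from $\Omega$ to $\Omega^c$ only at its break. This makes $\Omega$ regular, a contradiction.
\end{proof}

\subsection{Separating the common signal}

To bound rates from above, we separate the term $\sqrt P\,\bJ$ in \eqref{eq:decomp} from the weak links. Put $\nu=1-1/K$. Write $Z_i=Z_i^{(1)}+Z_i^{(2)}$, where the two parts are independent with covariances $I/K$ and $\nu I$. Define
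\[
S_i=\sqrt P\,\bJ X_{i-1}+Z_i^{(1)} .
\]
Then
\begin{equation}\label{eq:split}
Y_i=S_i+\big(\bG_iX_{i-1}+Z_i^{(2)}\big)+\sqrt P(\jj-1)\Lambda_iX_{i-1}.
\end{equation}
The average of the entries of $S_i$ is a sufficient statistic for the channel from $X_{i-1}$ to $S_i$. Its signal power is at most $K^2P$, and its noise variance is $K^{-2}$. Hence, for $P\ge1$ and any inputs that meet the power constraints,
\begin{equation}\label{eq:bus}
I(X_{i-1};S_i)\le\log(2K^4P)\quad\text{per channel use}.
\end{equation}
This exceeds the term $\log P$ per hop in Lemma~\ref{lem:cut} by only $O(\log K)$, whereas a hop can hold $\Theta(K)$ weak links.

\section{Proof of Main Result}\label{sec:proof1}

Let $m=\lfloor(K-2)/4\rfloor$ and $\ell=\min\{D,m+1\}$. Use one block and $w=3m+2$ lines. Let $m+1$ lines break in hop $\ell$, and let the other $2m+1$ break in hop $1$. Then \eqref{eq:profile} holds, and each layer has at least $m$ spare antennas. Choose four disjoint ordered sets of $m$ antenna indices:
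\begin{itemize}
\item $\mathcal A$ consists of the lines that break in hop $\ell$, other than $k^+$;
\item $\mathcal B$ and $\mathcal E$ partition the lines that break in hop $1$, other than $k^-$;
\item $\mathcal R$ consists of spare indices.
\end{itemize}
For each $1\le i\le\ell-1$ and $1\le k\le m$, insert a copy of the network of Section~\ref{sec:single}. The $k$th antenna of $\mathcal A$ in layer $i-1$ has weak links of strength $11$ to the $k$th antennas of $\mathcal B$ and $\mathcal R$ in layer $i$. The latter antenna has a weak link of strength $11/12$ to the $k$th antenna of $\mathcal E$ in layer $i+1$. Denote the corresponding entries of the matrices $\bG_i$ by $g$ and $g_0$.

Each antenna receives at most one weak link, so the columns of every $\bG_i^\Omega$ are orthogonal. By \eqref{eq:23}, each copy contributes $\log23$ to a regular cut, on whichever side its relay lies. Fix $P\ge1$ large enough for Lemma~\ref{lem:cut}. Then
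\begin{equation}\label{eq:lower}
\Cb\ge\ell\log P+m(\ell-1)\log23 .
\end{equation}

Now take any code of length $n$ with message $M$. In the rest of this section, all signals are sequences of length $n$, and $N=nm$. For $1\le i\le\ell-1$, define
\[
T_i=gX_{i-1,\mathcal A},\qquad
U_i=T_i+Z^{(2)}_{i,\mathcal R},\qquad
U_i'=T_i+Z^{(2)}_{i,\mathcal B},\qquad
W_i=g_0X_{i,\mathcal R}+Z^{(2)}_{i+1,\mathcal E}.
\]
Let $\tilde S_i$ consist of $S_i$ and the entries of $Z_i^{(2)}$ at the antennas that receive no weak link. Consider the ordered list
\[
\mathcal O=\big(\tilde S_1,U_1',W_1,\ \tilde S_2,U_2',W_2,\ \dots,\ \tilde S_{\ell-1},U'_{\ell-1},W_{\ell-1},\ \tilde S_\ell\big).
\]

This list determines the observations of all downstream antennas, by induction on the layer. Indeed, it contains the first two terms of \eqref{eq:split} for each such antenna. The third term, if present, comes from the preceding downstream relay on the same line, whose transmission is a function of its observation. Every antenna in layer $\ell$ is downstream or is a spare antenna that receives no weak link. Hence $\mathcal O$ determines $Y_\ell$, and
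\[
I(M;Y_D)\le I(M;Y_\ell)\le I(M;\mathcal O).
\]
We expand the last term by the chain rule, in the order of the list.

The noise in $\tilde S_i$ is independent of $M$, $X_{i-1}$ and the preceding entries, taken together. The same holds for the noise in $U_i'$. Hence $\tilde S_i$ contributes at most $n\log(2K^4P)$ by \eqref{eq:bus}, and $U_i'$ contributes at most $N\log(1+11/\nu)\le N\log(12/\nu)$.

To bound the contribution of $W_i$, let $V_i$ be the part of the list up to and including $\tilde S_i$. The relays $\mathcal R$ in layer $i$ observe $S_{i,\mathcal R}+U_i$, so $X_{i,\mathcal R}$ is a function of $(U_i,V_i)$. The three noise vectors $Z^{(2)}_{i,\mathcal R}$, $Z^{(2)}_{i,\mathcal B}$ and $Z^{(2)}_{i+1,\mathcal E}$ are independent of each other and of $(M,T_i,V_i)$. Therefore
\[
I(M;W_i|U_i',V_i)\stackrel{(a)}{\le}I(T_i;W_i|U_i',V_i)\stackrel{(b)}{\le}N\Big(\log\frac{23}{12\nu}-\frac1{20}\Big),
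\]
where $(a)$ holds because $I(M;W_i|T_i,U_i',V_i)=0$, and $(b)$ is Lemma~\ref{lem:relay}.

Adding the contributions and applying Fano's inequality gives
\begin{equation}\label{eq:upper}
C\le\ell\log(2K^4P)+m(\ell-1)\Big(\log23-\frac1{20}+2\log\frac1\nu\Big).
\end{equation}
We have $2m\log(1/\nu)\le2m/(K-1)\le\frac12$, as well as $\ell\le2(\ell-1)$ and $m\ge(K-5)/4$. Subtracting \eqref{eq:upper} from \eqref{eq:lower},
\[
\Cb-C\ge(\ell-1)\Big(\frac m{20}-\frac12-2\log(2K^4)\Big)\ge(\ell-1)\Big(\frac K{80}-8\log K-2\Big).
\]
This proves Theorem~\ref{thm:converse}.\hfill$\blacksquare$

\section{A Gap Independent of the Depth}\label{sec:proof2}

To prove Theorem~\ref{thm:scheme}, we let every antenna recover a noiseless function of the transmissions of the previous layer. Let $[z]$ be the nearest point to $z$ in $\frac1K(\mathbb Z+\jj\mathbb Z)$, with ties broken by a fixed rule. The \emph{rounded network} has inputs $|X_u|\le1$ and outputs
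\[
\tilde Y_v=\sum_u\big[\sqrt P\,h_{vu}X_u\big].
\]
Here $u$ ranges over the layer before $v$, and $h_{vu}$ is the gain from $u$ to $v$. The magnitudes of the rounding errors in this sum total at most $1/\sqrt2$.

\begin{lemma}\label{lem:rounded}
For $P\ge1$, the rounded network has capacity at least $\Cb-3K^2$.
\end{lemma}

\begin{proof}
In a deterministic relay network with finite alphabets, any product input distribution achieves all rates below $\min_\Omega H(\tilde Y_{\Omega^c}|X_{\Omega^c})$ \cite{ADT11}. This applies here, since each input acts only through a vector of rounded values that has finitely many possibilities. Take the inputs i.i.d.\ and uniform on the unit disc. The entropy of a cut is then a sum of nonnegative terms, one for each crossed hop.

Fix such a hop, and put $A=\sqrt P\,\bH_i^\Omega$. Let $X$ be its $a\le K$ inputs in $\Omega$, and let $\tilde Y$ be their contribution to its outputs in $\Omega^c$. Let $Z\sim\CN(0,I)$ be independent of $X$. The best linear estimate of $X$ from $AX+Z$ has error covariance at most $(I+A^\dagger A)^{-1}$, and $h(X)=a\log\pi$. Hence $I(X;AX+Z)\ge\Psi(A)-a$. On the other hand,
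\[
I(X;AX+Z)\le H(\tilde Y)+h(AX+Z-\tilde Y)-h(Z)\le H(\tilde Y)+K\log\tfrac32 .
\]
So the hop contributes $H(\tilde Y)\ge\Psi(A)-\frac32K$.

If $\ell(\Omega)\le K$, then \eqref{eq:cutset} shows that the entropy of the cut is at least $\Cb-(\frac32+\log2)K^2$. Otherwise we keep only $K$ of the crossed hops. By \eqref{eq:hop} and \eqref{eq:trivial}, they contribute at least
\[
K\log P-\tfrac32K^2\ge\Cb-K\log(4K)-\tfrac32K^2\ge\Cb-3K^2 .\qedhere
\]
\end{proof}

The Gaussian network can simulate the rounded one, with a slowdown that does not depend on $D$.

\begin{lemma}\label{lem:simulate}
Let $P>5$ and $\eta=K\log(50K^2)/\log(P/5)$. If the rate $R$ is achievable in the rounded network, then $C\ge R/(1+\eta)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:simulate}.
\end{proof}

If $P<5(20K)^K$, then \eqref{eq:trivial} gives $\Cb\le K(K+1)\log(20K)$, and the bound of Theorem~\ref{thm:scheme} holds because $C\ge0$. Otherwise, the two lemmas give $\Cb-C\le3K^2+\eta\Cb$. By \eqref{eq:trivial},
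\[
\eta\Cb\le K^2\log(50K^2)\Big(1+\frac{\log(20K)}{\log(P/5)}\Big)\le K(K+1)\log(50K^2).
\]
This proves Theorem~\ref{thm:scheme}.\hfill$\blacksquare$

\section{Worst-Case Gap with Noisy Network Coding}\label{sec:proof3}

\subsection{The upper bound in Theorem~\ref{thm:nnc}}

The constant $5/16$ comes from the possible shapes of a minimum cut.

\begin{lemma}\label{lem:dof}
If $\log\rho\ge K$ and $\Omega$ minimizes $C_\rho$, then $\ell(\Omega)\le2K$ and $\DOF(\Omega)\le\frac5{16}K^2+3K\log(2K)$.
\end{lemma}

\begin{proof}
Put $\kappa=\log(2K)\le K$, so that $\log(1+K\rho)\le(1+\kappa/K)\log\rho$. Removing from $\Omega$ all antennas after layer $i$ gives another cut. In it, the hops after layer $i$ contribute at most $a_i\log(1+K\rho)$, and the earlier hops are unchanged. By minimality and \eqref{eq:hop}, $\Omega$ crosses at most $a_i(1+\kappa/K)$ hops after layer $i$. Adding all antennas before layer $i$ shows in the same way that $\Omega$ crosses at most $b_i(1+\kappa/K)$ hops before layer $i$.

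In particular, every layer between two crossed hops has $a_i,b_i\ge1$, so the crossed hops are consecutive. Renumber them $1,\dots,\ell$, and renumber the layers accordingly. Then
\begin{equation}\label{eq:shape}
a_i\ge\ell-i-\kappa,\qquad b_i\ge i-\kappa,\qquad0\le i\le\ell .
\end{equation}
Taking $i=0$ gives $\ell\le K+\kappa\le2K$.

Hop $i$ has rank at most $\min\{a_{i-1},b_i\}\le(a_{i-1}+b_i)/2$. Since $a_i+b_i=K$, any $x$ consecutive hops have total rank at most $(x+1)K/2$. This proves the lemma if $\ell\le K/2$.

Otherwise let $q=\lfloor K/4\rfloor$. By \eqref{eq:shape}, the $i$th hop from either end has rank at most $K-\ell+i+\kappa$. Use this bound for the first $q$ and last $q$ hops, and the previous bound for the rest:
\begin{align*}
\DOF(\Omega)&\le2q(K-\ell+\kappa)+q(q+1)+(\ell-2q+1)\tfrac K2\\
&=qK+q^2+q+2q\kappa+\tfrac K2+\ell\big(\tfrac K2-2q\big)\\
&\le\tfrac5{16}K^2+\tfrac34K+\tfrac12K\kappa+\tfrac32(K+\kappa).
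\end{align*}
Since $K\ge2$ and $\kappa\ge\log4$, the last three terms total at most $3K\kappa$.
\end{proof}

Take $Q=D/K\ge1$ and $\rho=P/(1+Q)$. If $\log\rho<K$, then \eqref{eq:trivial} gives $\Cb\le K\log(D/K)+3K^2$, which suffices. Otherwise, apply Lemma~\ref{lem:dof} to the cut in \eqref{eq:koegap}. Since $1+Q\le2D/K$ and $\DOF(\Omega)\le K\ell(\Omega)\le2K^2$,
\[
\Cb-R_\NNC\le\DOF(\Omega)\log\frac DK+(4\log2+1)K^2 .
\]
The upper bound follows.

\subsection{The lower bound in Theorem~\ref{thm:nnc}}

For $K\le9$ the claimed bound is negative, so let $K\ge10$. We apply the construction of Section~\ref{sec:lines}, with breaks that follow the extremal shape in Lemma~\ref{lem:dof}. Put
\[
q=\lfloor K/4\rfloor,\qquad w=4q,\qquad\ell=3q-1,\qquad L=\lfloor D/(2\ell)\rfloor .
\]
If $L=0$, then $D<3K/2$ and the bound is again negative. So assume $L\ge1$. Choose the breaks so that
\[
\beta_i=\max\big\{\min\{q+i,2q\},\,i+1\big\},\qquad1\le i\le\ell-1 .
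\]
This sequence is nondecreasing and satisfies $i+1\le\beta_i\le q+i$, which is \eqref{eq:profile}.

Hop $i$ of a block has $w-\beta_{i-1}$ upstream transmitters and $\beta_i$ downstream receivers, and
\[
\min\{w-\beta_{i-1},\beta_i\}=\begin{cases}q+i,&1\le i\le q,\\2q,&q<i<2q,\\4q-i,&2q\le i\le\ell .\end{cases}
\]
Exclude the transmitter on $k^+$ and the receiver on $k^-$, and join the rest by a maximum matching of weak links of strength $L$. The displayed values sum to $5q^2-q$. So the number of weak links per block is $d=5q^2-4q+1$, which satisfies
\[
\tfrac5{16}K^2-3K\le d\le\tfrac5{16}K^2 .
\]
Fix $P\ge1$ large enough for Lemma~\ref{lem:cut}. Then
\begin{equation}\label{eq:nnccut}
\Cb\ge\ell\log P+d\log(1+L).
\end{equation}

Now fix any inputs and quantization levels in \eqref{eq:nnc}. The receivers of the weak links are relays, because $D\ge2\ell L$. Put $x_v=1/(1+Q_v)\in[0,1]$, and let $\bar x_t$ be the average of $x_v$ over the $d$ such receivers in block $t$. Let $\sigma_t=\bar x_1+\dots+\bar x_t$, with $\sigma_0=0$.

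Let $\Omega_t$ consist of all layers up to and including layer $0$ of block $t$, together with the upstream antennas of that block. This cut crosses only the hops of block $t$, and no strong link leaves it. By \eqref{eq:split}, given $X_{\Omega_t^c}$, the vector $\hat Y_{\Omega_t^c}$ is determined by independent noise and two groups of signals. These are the $\ell$ signals $S_i$ and the $d$ signals $gX_u+Z_v^{(2)}+\hat Z_v$ on the weak links $u\to v$ of the block. Hence
\begin{align*}
I(X_{\Omega_t};\hat Y_{\Omega_t^c}|X_{\Omega_t^c})
&\le\ell\log(2K^4P)+\sum_v\log\Big(1+\frac L{\nu+Q_v}\Big)\\
&\le\ell\log(2K^4P)+d\log2+d\log(1+L\bar x_t),
\end{align*}
by \eqref{eq:bus}, $\nu\ge\frac12$ and concavity. The receivers of all earlier blocks lie in $\Omega_t$, and $\log(1+1/Q_v)\ge x_v$. So \eqref{eq:nnc} is at most
\begin{equation}\label{eq:nncrate}
\ell\log(2K^4P)+d\log2+d\min_{1\le t\le L}\big[\log(1+L\bar x_t)-\sigma_{t-1}\big].
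\end{equation}

The minimum in \eqref{eq:nncrate} is at most $\log3$. Otherwise we would have $L\bar x_t>3e^{\sigma_{t-1}}-1\ge2e^{\sigma_{t-1}}$ for every $t$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, this would give
\[
e^{-\sigma_{t-1}}-e^{-\sigma_t}\ge\tfrac12e^{-\sigma_{t-1}}\bar x_t>1/L .
\]
Summing over $t$ would yield $1-e^{-\sigma_L}>1$, which is impossible.

Finally, $1+L\ge D/(2\ell)\ge2D/(3K)$. Comparing \eqref{eq:nnccut} with \eqref{eq:nncrate},
\[
\Cb-R_\NNC\ge d\log\frac DK-d\log9-\ell\log(2K^4)\ge d\log\frac DK-2K^2,
\]
where we used $\log(2K^4)\le K$ for $K\ge10$. This proves Theorem~\ref{thm:nnc}.\hfill$\blacksquare$

\section{Concluding Remarks}

The two factors in the gap $O(K^2\log D)$ of \cite{KOE15} have different causes. The factor $K^2$ comes from looseness of the cutset bound, so no relaying scheme can remove it. The factor $\log D$ comes from forwarding noise. It persists under every choice of Gaussian quantization levels, and it can be replaced by $\log K$ when the relays remove the noise.

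We have not determined whether $\sup_D\Delta(K,D)$ has order $K^2$, $K^2\log K$, or something in between. Our examples also tune the phases to the SNR, so they give no lower bound for typical phases, or for fixed phases as the SNR tends to infinity.

\appendices

\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}

Define $\phi$ and $\alpha$ by
\[
N\phi=I(T;W|U',V),\qquad N\alpha=I(U;W|T,V).
\]
Since $Z'$ is independent of $(T,U,V,W)$, the chain rule gives
\begin{equation}\label{eq:budget}
N(\phi+\alpha)=I(T,U;W|U',V)\le h(W)-h(Z'')\le N\log\frac{23}{12\nu}.
\end{equation}
This proves the lemma when $\alpha\ge1/20$. We will show that
\begin{equation}\label{eq:twolooks}
\phi\le2\sqrt\alpha+3\alpha .
\end{equation}
For $\alpha\le1/20$, this gives $\phi<0.6<\log(23/12)-1/20$, which completes the proof.

To prove \eqref{eq:twolooks}, rescale $T$, $Z$ and $Z'$ so that these two noises have covariance $I$. Put $\Theta=(V,W)$. Then $I(Z;T,\Theta)=N\alpha$, while $Z'$ is independent of $(T,\Theta)$. By data processing for relative entropy,
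\begin{equation}\label{eq:kl}
D_{\mathrm{KL}}(P_{\Theta,U}\|P_{\Theta,U'})\le D_{\mathrm{KL}}(P_{T,\Theta,Z}\|P_{T,\Theta,Z'})=N\alpha .
\end{equation}
Let $p_\theta(u)=\pi^{-N}\EE[e^{-\|u-T\|^2}\mid\Theta=\theta]$ be the conditional density of $U'$. Then
\begin{align}
N\phi&\stackrel{(a)}{=}I(T;W|V)-I(U';W|V)\nonumber\\
&\stackrel{(b)}{=}I(U;W|V)-I(U';W|V)-N\alpha\nonumber\\
&\stackrel{(c)}{=}h(U'|\Theta)-h(U|\Theta)-N\alpha\nonumber\\
&\stackrel{(d)}{\le}\EE\log p_\Theta(U)-\EE\log p_\Theta(U'),\label{eq:logp}
\end{align}
where
\begin{itemize}
\item $(a)$ uses the Markov chain $W-(T,V)-U'$;
\item $(b)$ uses the Markov chain $W-(U,V)-T$;
\item $(c)$ holds because $(U,V)$ and $(U',V)$ have the same law;
\item $(d)$ uses \eqref{eq:kl} and the identity $-h(U|\Theta)=\EE\log p_\Theta(U)+D_{\mathrm{KL}}(P_{\Theta,U}\|P_{\Theta,U'})$.
\end{itemize}
All terms are finite, by \eqref{eq:budget} and the second-moment assumptions.

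Let $\zeta_\theta(u)=\EE[Z'\mid\Theta=\theta,U'=u]$. For any $u$ and $u^*$,
\[
\frac{p_\theta(u^*)}{p_\theta(u)}=\EE\Big[e^{-2\operatorname{Re}\langle u^*-u,Z'\rangle-\|u^*-u\|^2}\,\Big|\,\Theta=\theta,U'=u\Big].
\]
Jensen's inequality therefore gives
\begin{equation}\label{eq:convex}
\log p_\theta(u)-\log p_\theta(u^*)\le2\|u-u^*\|\,\|\zeta_\theta(u)\|+\|u-u^*\|^2 .
\end{equation}

Talagrand's inequality \cite{T96} states that any law $\mu$ on $\mathbb C^N$ can be coupled with $\CN(0,I)$ so that the mean squared distance is at most $D_{\mathrm{KL}}(\mu\|\CN(0,I))$. Apply it to the conditional law of $Z$ given $(T,\Theta)$. We obtain $Z^*\sim\CN(0,I)$, independent of $(T,\Theta)$, with $\EE\|Z-Z^*\|^2\le N\alpha$. The pair $(\Theta,T+Z^*)$ has the same law as $(\Theta,U')$. So \eqref{eq:logp}, \eqref{eq:convex} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:almost}
N\phi\le2\sqrt{N\alpha\,\EE\|\zeta_\Theta(U)\|^2}+N\alpha .
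\end{equation}

For $0<\lambda<1$, the variational formula for relative entropy, \eqref{eq:kl} and Jensen's inequality give
\[
\lambda\EE\|\zeta_\Theta(U)\|^2\le N\alpha+\log\EE e^{\lambda\|\zeta_\Theta(U')\|^2}\le N\alpha+\log\EE e^{\lambda\|Z'\|^2}\le N\alpha+\frac{N\lambda}{1-\lambda}.
\]
Dividing by $\lambda$ and taking the infimum over $\lambda$ yields $\EE\|\zeta_\Theta(U)\|^2\le N(1+\sqrt\alpha)^2$. Substituting this in \eqref{eq:almost} proves \eqref{eq:twolooks}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:simulate}}\label{app:simulate}

Fix an odd prime $p$ so large that $\delta=\sqrt{2P}/p\le0.03$, and that the real and imaginary parts of every possible value of $K\tilde Y_v$ lie in $(-p/2,p/2)$. Take a code of length $n$ for the rounded network, and put
\[
n'=\Big\lceil\frac{n\log(50K^2)}{\log(P/5)}\Big\rceil .
\]
We identify $\mathbb C^n$ with $\mathbb R^{2n}$. For each receiving antenna $v$, draw a matrix $\Phi_v$ uniformly from $\mathbb F_p^{2n'\times2n}$.

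\emph{Transmission.} A hop is simulated in a frame of $n+Kn'$ channel uses. In the first $n$ uses, each transmitter $u$ sends the sequence $X_u^n$ prescribed by the code, and $v$ observes $Y_v^n$. The rest of the frame has one slot of length $n'$ for each receiver.

Fix a receiver $v$, and put $\xi_u=K[\sqrt P\,h_{vu}X_u^n]\in\mathbb Z^{2n}$. The receiver needs $\xi=\sum_u\xi_u=K\tilde Y_v^n$. Let $\omega_u$ be the integer vector with entries in $(-p/2,p/2)$ that is congruent to $\Phi_v\xi_u$ modulo $p$. In the slot of $v$, transmitter $u$ sends $\overline{h_{vu}}\,\delta\omega_u/\sqrt P$, whose symbols have magnitude at most $1$. Since $|h_{vu}|=1$, the receiver observes
\[
Y'=\delta\omega+Z',\qquad\text{where }\omega=\sum_u\omega_u\equiv\Phi_v\xi\pmod p .
\]

\emph{Decoding.} The receiver looks for integer vectors $\hat\xi$ and $\hat\omega$ such that
\[
\|\hat\xi\|_\infty<p/2,\qquad\|\hat\xi/K-Y_v^n\|\le2\sqrt n,\qquad\|\delta\hat\omega-Y'\|\le1.05\sqrt{n'},\qquad\hat\omega\equiv\Phi_v\hat\xi\pmod p,
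\]
and it outputs $\hat\xi/K$. Since $\|\xi/K-Y_v^n\|\le\sqrt{n/2}+\|Z_v^n\|$, the true pair meets these conditions with probability tending to one, uniformly in the inputs.

By comparison of volumes, a ball of radius $r\sqrt n$ contains at most
\[
\big(\pi e(r+\epsilon/\sqrt2)^2/\epsilon^2\big)^n
\]
points of $\epsilon\mathbb Z^{2n}$. The three norm conditions therefore leave at most $(48K^2)^n$ candidates for $\hat\xi$, and at most $(10/\delta^2)^{n'}=(5p^2/P)^{n'}$ candidates for $\hat\omega$.

Given the sequences $X_u^n$ and the noises, the sets of candidate differences $\hat\xi-\xi$ and $\hat\omega-\omega$ do not depend on $\Phi_v$. If $\hat\xi\ne\xi$, then $\hat\xi-\xi$ is nonzero modulo $p$. So the congruence $\Phi_v(\hat\xi-\xi)\equiv\hat\omega-\omega$ has probability $p^{-2n'}$ for each such pair of differences. The probability that some wrong $\hat\xi$ meets all four conditions is thus at most
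\[
(48K^2)^n(5/P)^{n'}\le(48/50)^n .
\]

\emph{The whole network.} Apply this estimate at each of the $KD$ receiving antennas, with the inputs that the rounded network would produce for the transmitted message. If none of these decodings fails, then by induction on the layer the Gaussian network reproduces the rounded network exactly. The failure probability, averaged over messages and matrices, tends to zero as $n\to\infty$. Some fixed choice of the matrices does at least as well as the average.

All hops run simultaneously, and each relay transmits in one frame on the basis of what it decoded in the previous frame. This operation is strictly causal and delivers $B$ messages in $B+D-1$ frames. Letting $n\to\infty$ and then $B\to\infty$ gives the rate $R/(1+\eta)$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ADT11} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

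\bibitem{LKEC11} S.~H. Lim, Y.-H. Kim, A.~El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{KOE15} R.~Kolte, A.~\"Ozg\"ur, and A.~El Gamal, ``Capacity approximations for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015; arXiv:1407.3841.

\bibitem{WO18} X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{CO15} T.~A. Courtade and A.~\"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cutset bound plausible?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{W26} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{NNW13} U.~Niesen, B.~Nazer, and P.~Whiting, ``Computation alignment: Capacity approximation without noise accumulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~6, 2013.

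\bibitem{LO20} J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, 2020.

\bibitem{BWO20} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' arXiv:2008.10249.

\bibitem{PW16} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.

\bibitem{AK11} M.~Anand and P.~R. Kumar, ``A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model,'' arXiv:1005.0167.

\bibitem{KM79} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{NG07} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

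\bibitem{T96} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, no.~3, 1996.

\end{thebibliography}

\end{document}
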